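# On the Growth of Rashomon Sets That Contain Overfitted Models

Claude

*Autonomous unpublished manuscript*

It is often possible to list all nearly optimal models for a data set even when the hypothesis space is far too large to inspect. In this work, we ask what that list alone reveals about test error. We show that *a model cannot overfit unless the Rashomon set around it grows exponentially with the tolerance*, and we find the exact rate. Suppose that, on $n$ samples, a model has empirical risk $a$ and true risk $b\ge a+\theta$. Then, with high probability and up to a quasi-polynomial factor, at least $\exp(n[\mathrm{kl}(a\|b)-\mathrm{kl}(a+\theta\|b)])$ models have empirical risk at most $a+\theta$. This holds for every distribution, hypothesis space and loss in $[0,1]$, and for volumes as well as counts. It yields generalization bounds that use only the empirical Rashomon set, at a tolerance that may be much smaller than the generalization gap. Conversely, at the exponential scale, this inequality is the only constraint that the sizes of the Rashomon sets place on the true risk of an overfitted minimizer.

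## 1 Introduction

The Rashomon effect is the existence of many models that fit the same data about equally well (Breiman, 2001). Semenova, Rudin and Parr (2022) measure it by the *Rashomon ratio*, the fraction of the hypothesis space whose empirical risk is within $\theta$ of the minimum. In their experiments, large ratios came with good generalization. Small ratios came sometimes with good generalization and sometimes with overfitting, and their theory does not separate these two cases.

Two intuitions compete here. If much of the hypothesis space fits the data, the fit is unlikely to be an accident. Yet a model that wins among many near-ties may have won by luck. Neither intuition says what can be concluded from the Rashomon set itself. That is the object returned by enumeration algorithms (Xin et al., 2022), which are practical only for small $\theta$. We therefore ask: *if we see only the empirical Rashomon set, at an arbitrarily small tolerance, what can we conclude about the true risk of its members?*

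The answer depends on how fast the set grows. A simple form of our result is that, with high probability, the empirical risk minimizer satisfies

$$L(\hat f)-\hat L(\hat f)\le \frac{\theta}{2}+\frac{\log|\hat R_{set}(\theta)|+O(\log^2 n)}{4n\theta}\qquad\text{for all }\theta\in(0,1].$$

The size of the hypothesis space does not appear, and neither does any model outside the Rashomon set.

Our contributions are the following. (i) We prove a growth inequality for empirical Rashomon sets, valid for any prior and any dependence among the models. (ii) We deduce a PAC-Bayes bound whose prior is conditioned on the Rashomon set. It gives guarantees from the size of one Rashomon set, or from the quotient of two Rashomon ratios. (iii) We show that overfitting forces exponentially many models with substantially different predictions. (iv) We prove that the exponent is optimal, and characterize the growth curves that are compatible with a given true risk. (v) We show that fitting label noise always produces an exponentially large Rashomon set.

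## 2 Related Work

**Rashomon sets:** Semenova, Rudin and Parr (2022) and Coupkova, Morosin and Boutin (2024) use a large Rashomon set to justify learning in a smaller class, whose complexity then controls generalization. Semenova et al. (2023) and Fox et al. (2026) study how noise changes Rashomon sets for trees, linear models and additive models. We use no smaller class and no particular model family.

**Statistical learning theory:** The closest work is the computable shell bound of Langford and McAllester (2004). It excludes a candidate true risk $b$ by counting the models whose empirical risk is near $b$. This corresponds to the endpoint $t\approx b$ of Theorem 2, and our contribution is the range $t<b$. Localized complexities (Lugosi and Wegkamp, 2004; Koltchinskii, 2006) also use empirical near-minimizers, but at a tolerance wide enough to capture the true optimum. PAC-Bayes bounds (Seeger, 2002) use the mass of the good models relative to the whole space, as does the low-temperature Gibbs bound of Maurer (2025). The expected gap of a Gibbs posterior is at most of order its inverse temperature divided by $n$ (Xu and Raginsky, 2017). In Corollary 5, an observed growth rate plays the role of the inverse temperature.

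**Inference on winners and private selection:** Conditioning on the winner gives truncated-tail bounds for Gaussian estimates with known covariance (Andrews, Kitagawa and McCloskey, 2024). Zrnic and Fithian (2024) allow unknown dependence, but their correction for optimism then equals Bonferroni's unless some candidate trails by more than four Bonferroni radii. In differential privacy, the number of near-winners (Chaudhuri, Hsu and Song, 2014) and quotients of level-set volumes (Brown et al., 2021) certify the stability of a randomized selection. Similar quantities appear here, in bounds that cover the exact minimizer and have the optimal exponent.

**Multiple valleys:** Chatterjee (2008) and Ding, Eldan and Zhai (2015) find many near-maximizers of a Gaussian field by slightly resampling the field, and we borrow that idea. Their counts depend on the variance of the maximum, and the exponential one has an unspecified constant in the exponent. Our extremal example is a version of Derrida's (1981) random energy model. Differences of rate functions like ours also arise in successive refinement of source codes (Equitz and Cover, 1991).

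## 3 Rashomon Set Definitions and Notation

Let $S=(z_1,\dots,z_n)$, with $n\ge2$, be drawn i.i.d. from a distribution $\mathcal D$. Let $\mathcal F$ be a hypothesis space and $l(f,z)\in[0,1]$ a jointly measurable loss. Write $L(f)=\mathbb E\,l(f,z)$, $\hat L(f)=\frac1n\sum_i l(f,z_i)$ and $\hat L^*=\inf_f\hat L(f)$. We denote by $\hat f$ any empirical risk minimizer, when one exists. The Rashomon set, and its ratio under a prior $\rho$, are

$$\hat R_{set}(\theta)=\{f\in\mathcal F:\hat L(f)\le\hat L^*+\theta\},\qquad \hat R_{ratio}(\theta)=\rho\big(\hat R_{set}(\theta)\big).$$

A *volume* $\mathcal V$ is any $\sigma$-finite measure on $\mathcal F$ that does not depend on $S$. Examples are a prior and, for countable $\mathcal F$, the counting measure. Logarithms are natural, and $\mathrm{kl}(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$.

**Definition 1 (Growth exponent).** For $0\le b<1$, let $\beta(y,b)=\log\frac{b(1-y)}{y(1-b)}$ if $0<y<b$, and $\beta(y,b)=0$ if $y\ge b$. For $0\le a\le t$, let

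$$\Psi(a,t;b)=\int_a^t\beta(y,b)\,dy.$$

For $a\le t\le b$, this equals $\mathrm{kl}(a\|b)-\mathrm{kl}(t\|b)$. Thus $e^{-n\Psi}$ is roughly the probability that a *fixed* classifier with true risk $b$ has empirical risk at most $a$, given that its empirical risk is at most $t$. The log-odds function has slope at least 4, so $\beta(y,b)\ge4(b-y)$ and

$$\Psi(a,t;b)\ge4(t-a)\Big(b-\frac{a+t}2\Big).\tag{1}$$

Throughout, $\epsilon\in(0,1)$ is a failure probability, $\bar L(f)=\min\{L(f),1-1/n\}$, and

$$K=\exp\big(C\log n\,\log(n/\epsilon)\big),$$

where $C$ is an absolute constant. The proofs allow $C=10^4$, which we have not tried to optimize.

## 4 Overfitting Forces the Rashomon Set to Grow

Our main result bounds the share of a Rashomon set that overfitted models can occupy. Its proof is in Appendix B.

**Theorem 2 (Growth inequality).** *For any $\mathcal D$, $\mathcal F$ and volume $\mathcal V$, with probability at least $1-\epsilon$, the following holds simultaneously for all $0\le a\le t$ and $0\le b\le1-1/n$:*

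$$\mathcal V\{f:\hat L(f)\le a,\ L(f)\ge b\}\ \le\ K\,e^{-n\Psi(a,t;b)}\;\mathcal V\{f:\hat L(f)\le t\}.$$

Since the statement is simultaneous, we may take $t=\hat L^*+\theta$. The set on the right is then $\hat R_{set}(\theta)$. In other words, *no dependence among the models can make the overfitted share much larger than it would be if they erred independently.*

Tail bounds for individual models cannot give this result. One can couple binomial variables so that, typically, exactly one is at most $na$ and all the others exceed $nt$. The proof uses the fact that all empirical risks are averages over the same independent points.

The idea is to redraw a small part of the sample. Models that overfit the new sample lose their advantage on the redrawn part, so they fit the original sample slightly less well. Each such model is unlikely to overfit any particular redrawn sample, so there must be many of them.

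## 5 Rashomon Set Models: Generalization and Diversity

Theorem 2 raises two questions. Can it certify the models that we actually select? Are the models that it forces into the Rashomon set really different from each other? Proofs for this section are in Appendix C.

### 5.1 The Rashomon Set Can Serve as the Prior

When $0<\mathcal V(\hat R_{set}(\theta))<\infty$, let $\rho_\theta$ be $\mathcal V$ restricted to $\hat R_{set}(\theta)$ and normalized. Although $\rho_\theta$ depends on the data, it can be used as a PAC-Bayes prior if $\mathrm{kl}$ is replaced by $\Psi$.

**Theorem 3 (PAC-Bayes inside the Rashomon set).** *With probability at least $1-\epsilon$, for every $\theta\ge0$ for which $\rho_\theta$ is defined and every distribution $Q$ on $\hat R_{set}(\theta)$,*

$$\mathbb E_{f\sim Q}\,\Psi\big(\hat L(f),\hat L^*+\theta;\bar L(f)\big)\le\frac{\mathrm{KL}(Q\|\rho_\theta)+\log K}{n}.$$

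At $\theta=1$ this is the usual one-sided PAC-Bayes bound, with a larger additive term. For small $\theta$ it uses nothing outside the Rashomon set. Table 1 compares it with earlier bounds.

**Table 1:** What each bound needs to know about the hypothesis space.

| Bound | Information used |
|---|---|
| Occam's razor | Size of the whole space |
| PAC-Bayes | Mass relative to the whole space |
| Computable shell bound | Model counts near every candidate true risk |
| Localized complexities | A Rashomon set wide enough to capture the true optimum |
| Theorem 3 | Relative mass within one Rashomon set, at any tolerance |

Taking $Q$ to be a point mass gives a guarantee for individual models.

**Corollary 4 (The advantage of a small Rashomon set).** *Let $\mathcal F$ be countable. With probability at least $1-\epsilon$, for all $\theta>0$ and all $f\in\hat R_{set}(\theta)$,*

$$|\hat R_{set}(\theta)|\ge K^{-1}\exp\Big(n\Psi\big(\hat L(f),\hat L^*+\theta;\bar L(f)\big)\Big).\tag{2}$$

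*In particular,*

$$L(\hat f)-\hat L(\hat f)\le\frac\theta2+\frac{\log\big(K|\hat R_{set}(\theta)|\big)}{4n\theta}+\frac1n.\tag{3}$$

For the 0-1 loss, $n\theta$ is the number of extra mistakes allowed. Write $\mathrm{odds}(u)=u/(1-u)$. Since $\beta$ is nonincreasing in $y$, inequality (2) gives, whenever $\hat L^*+\theta<1$,

$$\mathrm{odds}\big(\bar L(\hat f)\big)\le\mathrm{odds}(\hat L^*+\theta)\cdot\big(K|\hat R_{set}(\theta)|\big)^{1/(n\theta)}.$$

So, apart from $K$, *the odds of a test error exceed the odds of a training error at the edge of the Rashomon set by at most the factor by which the set grows per extra mistake.*

For an example, take one classifier with true risk $0.1$, together with $\lfloor e^{n\,\mathrm{kl}(0.11\|0.5)}\rfloor$ classifiers that err independently at rate $0.5$. For large $n$, neither Occam's razor nor the computable shell bound excludes a true risk of $0.48$ for the minimizer, because

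$$\mathrm{kl}(0.1\|0.48)+\mathrm{kl}(0.48\|0.5)<\mathrm{kl}(0.11\|0.5).$$

However, $\hat R_{set}(0.005)$ has one element with probability tending to one. With $\theta=\sqrt{\log K/(2n)}$, inequality (3) certifies a gap of at most $\theta+1/n$, which tends to zero.

Corollary 4 also extends to penalized objectives. If the penalty takes $J$ values, such as the possible numbers of leaves in a tree, apply it to each value with failure probability $\epsilon/J$.

For continuous spaces we compare two Rashomon sets.

**Corollary 5 (The advantage of a slowly growing Rashomon ratio).** *With probability at least $1-\epsilon$, for all $0\le\theta_1<\theta_2$ with $\hat R_{ratio}(\theta_1)>0$,*

$$\mathbb E_{f\sim\rho_{\theta_1}}L(f)\le\hat L^*+\frac{\theta_1+\theta_2}2+\frac{1}{4n(\theta_2-\theta_1)}\log\frac{K\,\hat R_{ratio}(\theta_2)}{\hat R_{ratio}(\theta_1)}+\frac1n.$$

The volume of the hypothesis space cancels in the quotient. This reconciles the two intuitions in the introduction. A large ratio at $\theta_1$ limits growth because the numerator ratio is at most one. A small Rashomon set at $\theta_2$ limits growth because the smaller set has at least one element. An extremely small ratio is also harmless, provided that it changes slowly with $\theta$.

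### 5.2 An Overfitted Model Has Many Different Rivals

Counting could be misleading if the models were near-duplicates. Let $d_S(f,g)=\frac1n\sum_i|l(f,z_i)-l(g,z_i)|$. For binary classifiers under the 0-1 loss, this is the fraction of training points on which $f$ and $g$ disagree.

**Theorem 6 (Existence of many different accurate models).** *Let $\mathcal F$ be countable. With probability at least $1-\epsilon$, the following holds for every $f$ with gap $\Delta=L(f)-\hat L(f)>0$ and every $\theta\in(0,\Delta]$. The set $\{g:\hat L(g)\le\hat L(f)+\theta\}$ contains at least*

$$\frac{\epsilon^2}{13n^6}\,e^{n\theta\Delta/270}$$

*models whose pairwise distances $d_S$ exceed $\theta/10$.*

Thus, at the cost of a constant factor in the bound, the count in (3) can be replaced by a packing number, or by the number of distinct prediction patterns. This is useful for classes such as trees or networks with rational parameters, whose Rashomon sets are usually infinite.

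## 6 The Growth Inequality Is the Only Constraint

We now show that the exponent cannot be improved. Proofs are in Appendix D.

**Theorem 7 (Independent errors give the slowest growth).** *Let $0\le a<b<1$ and $n\ge2$. There are a distribution and a finite space of decision stumps, each with true 0-1 risk $b$, such that with probability at least $1-1/n-e^{-n}$ we have $\hat L^*\le a$ and*

$$|\hat R_{set}(\theta)|\le2n^2(n+1)^2\exp\big(n\Psi(\hat L^*,\hat L^*+\theta;b)\big)\quad\text{for all }\theta\ge0.$$

One might still hope to learn more by combining the sizes at different tolerances. At the exponential scale, this is impossible.

**Theorem 8 (Characterization of growth curves).** *Let $0\le a<b<1$ and $0<\theta_0\le1-a$, and let $s:(0,\theta_0)\to[0,\infty)$ be continuous and nondecreasing. The following are equivalent.*

1. *There is a sequence of learning problems with finite hypothesis spaces, one for each sample size $n$, such that, in probability,*
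$$\hat L(\hat f)\to a,\qquad L(\hat f)\to b,\qquad \tfrac1n\log|\hat R_{set}(\theta)|\to s(\theta)\ \text{ for each }\theta\in(0,\theta_0).$$
2. *For every $\theta\in(0,\theta_0)$, we have $s(\theta)\ge\Psi(a,a+\theta;b)$.*

*In the first statement, decision stumps with the 0-1 loss suffice.*

This answers our question. Given the training risk $a$ and the growth curve $s$ on any initial interval, the possible true risks $b\in(a,1)$ are exactly those allowed by the growth inequality.

The theorem also explains why Corollary 5 concerns an average model. A constant curve $s\ge\mathrm{kl}(a\|b)$ has no exponential growth between positive tolerances, yet it permits the minimizer to overfit.

## 7 Rashomon Sets When Noise Is Fitted

Semenova, Rudin and Parr (2022) prove that random label noise cannot shrink the *true* Rashomon set, and they note that it need not enlarge it. For the *empirical* set, we obtain a lower bound as soon as the training error falls below the noise rate.

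**Corollary 9 (Fitting label noise forces a large Rashomon set).** *Let $\mathcal F$ be a countable space of binary classifiers with the 0-1 loss. Suppose that each label is flipped independently with probability $q\in(0,1/2)$. With probability at least $1-\epsilon$, for all $\theta>0$,*

$$|\hat R_{set}(\theta)|\ge K^{-1}\exp\big(n\Psi(\hat L^*,\hat L^*+\theta;q)\big).$$

*If $\hat L^*=0$ and $\theta\le q$, the right side is at least $K^{-1}(eq/\theta)^{n\theta}$.*

Noise alone can cause this change. Take the stumps constructed for Theorem 7 with $b=1/2$, add one perfect feature, and let $0<\theta<a<q$. For large $n$, with high probability, the Rashomon set has one element without noise and exponentially many with noise.

## 8 Conclusion and Implications

The growth of the empirical Rashomon set bounds the true risk of its members (Sections 4 and 5), and the exponent in that bound is exact (Section 6). A researcher who enumerates a thin Rashomon set and sees slow growth has evidence of generalization, however complex the rest of the hypothesis space may be. Fast growth is inconclusive, since either overfitting or redundant features can cause it.

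Our results are theoretical. The constant in $K$ is too large for numerical certificates on typical tabular data sets, and we do not know whether $K$ can be made polynomial in $n/\epsilon$.

## A The Growth Exponent and Resampling

Write $X_S(f)=\sum_il(f,z_i)$ for the total loss on $S$, and put $\omega=2\log n+1$.

We use Bernstein's inequality in the following form. Consider a sum of independent terms, each within 1 of its mean, with total variance at most $v$. The probability that the sum exceeds its mean by at least $u$ is at most $\exp(-u^2/(2v+2u/3))$. The same bound holds for the lower tail.

**Lemma 10 (Rounding).** *The function $\Psi(a,t;b)$ is nonincreasing in $a$ and nondecreasing in $t$ and $b$. Moreover, for $0\le b\le1-1/n$:*

*(a) $n\int_J\beta(y,b)\,dy\le\omega$ for every interval $J\subset[0,\infty)$ of length at most $1/n$.*

*(b) $n\Psi(a,t;b)\le n\Psi(a,t;b')+1$ whenever $0\le b'\le b\le b'+n^{-2}$.*

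*Proof:* Monotonicity holds because $\beta$ is nonnegative and nondecreasing in $b$.

For (a), $\beta$ is nonincreasing in $y$ and at most $\log(n/y)$ on $(0,1]$. Hence $n\int_J\beta\le n\int_0^{1/n}\log(n/y)\,dy=\omega$.

For (b),

$$\Psi(a,t;b)-\Psi(a,t;b')=\int_{b'}^b\int_a^t\frac{\mathbb 1[y<u]}{u(1-u)}\,dy\,du\le\int_{b'}^b\frac{du}{1-u}\le\frac1n.\qquad\square$$

To *resample $S$ at rate $\delta$*, draw independent Bernoulli($\delta$) variables $\xi_1,\dots,\xi_n$, independently of $S$. Let $z_i'=z_i$ if $\xi_i=0$, and let $z_i'$ be a fresh draw from $\mathcal D$ otherwise. Put $S'=(z_1',\dots,z_n')$. Then $(S,S',\xi)$ and $(S',S,\xi)$ have the same law, so we may equally regard $S$ as a resampling of $S'$.

The next fact is standard. Its common-ancestor construction is the one used by Besag and Clifford (1989).

**Lemma 11 (Resampling is positively correlated).** *For every measurable set $B$ of samples, $P(S\in B,\,S'\in B)\ge P(S\in B)^2$.*

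*Proof:* Draw a sample $S_0$ and resample it twice, independently, at rate $1-\sqrt{1-\delta}$. In each coordinate, both copies keep the original point with probability $1-\delta$. Otherwise they are independent draws from $\mathcal D$. The two copies therefore have the law of $(S,S')$, and they are i.i.d. given $S_0$. By Jensen's inequality,

$$P(S\in B,\,S'\in B)=\mathbb E\big[P(S\in B\mid S_0)^2\big]\ge P(S\in B)^2.\qquad\square$$

**Lemma 12 (Conditional Chernoff bound).** *Let $0\le a<b<1$ and $L(f)\ge b$. At any resampling rate,*

$$P\big(X_{S'}(f)\le na\mid S\big)\le\exp\big(n\,\mathrm{kl}(X_S(f)/n\,\|\,b)-n\,\mathrm{kl}(a\|b)\big).$$

*Proof:* Assume $a>0$, since the case $a=0$ follows by letting $a\downarrow0$. For $0<u\le b$ and $y\in[0,1]$, define

$$r_u(y)=\Big(\frac ub\Big)^y\Big(\frac{1-u}{1-b}\Big)^{1-y}=e^{\mathrm{kl}(y\|b)-\mathrm{kl}(y\|u)}.$$

The function $r_a$ is convex and decreasing. Since $L(f)\ge b$,

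$$\mathbb E\,r_a(l(f,z))\le L(f)\frac ab+(1-L(f))\frac{1-a}{1-b}\le1.$$

Put $u=(1-\delta)a+\delta b$. The function $(1-\delta)r_a+\delta$ is log-convex, being a sum of log-convex functions. It agrees with the log-affine function $r_u$ at $y=0$ and $y=1$, so it is at most $r_u$ on $[0,1]$. Therefore

$$\mathbb E\Big[\prod_ir_a(l(f,z_i'))\Bigm|S\Big]\le\prod_ir_u(l(f,z_i))=r_u(X_S(f)/n)^n\le e^{n\,\mathrm{kl}(X_S(f)/n\|b)}.$$

When $X_{S'}(f)\le na$, the product inside the expectation is at least $r_a(a)^n=e^{n\,\mathrm{kl}(a\|b)}$. Markov's inequality completes the proof. $\square$

## B Proof of Theorem 2 via Lemma 13

It suffices to treat finite $\mathcal V$. Indeed, for $\sigma$-finite $\mathcal V$, apply the finite case to its restrictions to sets of finite volume that increase to $\mathcal F$. With probability at least $1-\epsilon$, infinitely many of the resulting good events occur. Monotone convergence then gives the claim for $\mathcal V$.

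We group models by true risk. For $b$ in the grid $\Gamma=\{j/n^2:1\le j\le n^2-n\}$, let

$$\mathcal F_b=\{f:\lfloor n^2\bar L(f)\rfloor=n^2b\}.$$

These sets are disjoint, and $b\le L(f)\le b+1/n$ on $\mathcal F_b$. For fixed $b\in\Gamma$, define

$$A_k(S)=\{f\in\mathcal F_b:\lceil X_S(f)\rceil=k\},\qquad V_k(S)=\mathcal V(A_k(S)),$$

and let $I(y)=n\,\mathrm{kl}(y/n\|b)$ for $0\le y\le nb$. Finally, set

$$\lambda=\log\frac{32n^8}{\epsilon^2},\qquad\kappa_0=1,\qquad\kappa_k=\min\Big\{1,\frac{nb-k}{k(1-b)}\Big\}\quad(0<k<nb).$$

The next lemma moves at least halfway from level $k$ to a target level $k+x$, and loses only a polynomial factor.

**Lemma 13 (One step of growth).** *Fix $b\in\Gamma$ and integers $k\ge0$, $x\ge1$ with $k+x\le nb$ and $\kappa_kx\ge160\lambda$. With probability at least $1-\epsilon/n^4$, some integer $j\in[k+x/2,\,k+x]$ satisfies*

$$V_k(S)\,e^{I(k)}\le e^\lambda\,V_j(S)\,e^{I(j)}.$$

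*Proof:* The assumptions imply $x\ge20$. Put $G=nb-k$ and resample at rate $\delta=3x/(4G)\le3/4$. Define

$$W(S)=\{f\in\mathcal F_b:k+x/2\le X_S(f)\le k+x\},$$

$$h=\mathcal V\big(A_k(S')\cap W(S)\big),\qquad H(S)=\mathbb E[h\mid S].$$

**Step 1: Most of $A_k(S')$ lies in $W(S)$.** Condition on $S'$ and fix $f\in A_k(S')$. Then $X_S(f)$ is a sum of independent terms in $[0,1]$. Its mean is $(1-\delta)X_{S'}(f)+\delta nL(f)$, which is within 1 of $k+\delta G=k+3x/4$.

To bound the variance, let $\psi(u,v)=u+v-2uv$. On $[0,1]^2$, this function is at least $(u-v)^2$, and it is affine and 1-Lipschitz in each argument. Hence the variance is at most

$$\begin{aligned}
\sum_i\mathbb E\big[(l(f,z_i)-l(f,z_i'))^2\mid S'\big]&\le\delta n\,\psi\big(L(f),X_{S'}(f)/n\big)\le\delta n\,\psi(b,k/n)+2\\
&=\frac{3x}4\Big(1+\frac{2k(1-b)}G\Big)+2\le\frac{3x}{\kappa_k}.
\end{aligned}$$

If $f\notin W(S)$, then $X_S(f)$ differs from its mean by more than $x/4-1\ge x/5$. By Bernstein's inequality, this has conditional probability at most

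$$2\exp\Big(-\frac{x^2/25}{6x/\kappa_k+2x/15}\Big)\le2e^{-\kappa_kx/160}\le2e^{-\lambda}=:\eta.$$

Integrating over $f$ gives $\mathbb E[V_k(S')-h\mid S']\le\eta V_k(S')$. By Markov's inequality,

$$P\big(h<V_k(S')/2\big)\le2\eta.\tag{4}$$

**Step 2: Each model in $W(S)$ rarely belongs to $A_k(S')$.** Fubini's theorem and Lemma 12, with $a=k/n$, give

$$H(S)\le\int_{W(S)}e^{I(X_S(f))-I(k)}\,d\mathcal V(f).$$

On $W(S)$, the integer $j=\lceil X_S(f)\rceil$ lies in $[k+x/2,k+x]$ and takes at most $n$ values. Lemma 10(a) gives $I(X_S(f))\le I(j)+\omega$. Since $e^\omega=en^2$,

$$H(S)\,e^{I(k)}\le en^3\max_{j\in[k+x/2,\,k+x]}V_j(S)\,e^{I(j)}.\tag{5}$$

**Step 3: $V_k(S)$ is rarely much larger than $H(S)$.** Let $B=\{S:V_k(S)>(8n^4/\epsilon)H(S)\}$. Put $p=P(S\in B)$ and $p_0=\epsilon/(2n^4)$, so that $4\eta=p_0^2$. For $S\in B$, Markov's inequality gives $P(h\ge V_k(S)/2\mid S)\le p_0/2$. Using Lemma 11, the symmetry of $(S,S')$, and (4),

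$$\begin{aligned}
p^2&\le P(S\in B,\,S'\in B)\le2P\big(S\in B,\ V_k(S')\ge V_k(S)\big)\\
&\le4\eta+2P\big(S\in B,\ h\ge V_k(S)/2\big)\le p_0^2+p_0\,p.
\end{aligned}$$

It follows that $p\le2p_0=\epsilon/n^4$. Outside $B$, inequality (5) proves the lemma, because $8en^7/\epsilon\le e^\lambda$. $\square$

*Proof of Theorem 2:* There are at most $n^4$ admissible triples $(b,k,x)$. With probability at least $1-\epsilon$, the conclusion of Lemma 13 holds for all of them. Fix such a sample.

**Iteration.** Let $b\in\Gamma$, and let $0\le k\le T\le nb$ be integers. Start at level $j=k$. While $j<T$ and $\kappa_j(T-j)\ge160\lambda$, apply Lemma 13 at level $j$ with $x=T-j$, and move to the level it provides. Each move at least halves the distance to $T$. The process therefore stops at some $j\le T$ after at most $\log_2n$ moves.

At the final level we have $I(j)-I(T)\le160\lambda\omega$. There are three cases.

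- If $j=T$, the difference is zero.
- If $j<T$ and $\kappa_j=1$, then $T-j<160\lambda$, and Lemma 10(a) applies to each unit step.
- If $j<T$ and $\kappa_j<1$, then $\beta(y,b)\le\beta(j/n,b)=\log(1+\kappa_j)\le\kappa_j$ for $y\ge j/n$. Thus $I(j)-I(T)\le\kappa_j(T-j)<160\lambda$.

With $\log K_0=\lambda\log_2n+160\lambda\omega$, we obtain

$$V_k(S)\le K_0\,e^{-n\Psi(k/n,\,T/n;\,b)}\;\mathcal V\{f\in\mathcal F_b:X_S(f)\le T\}.\tag{6}$$

**Rounding.** Now let $a,t,b$ be as in the theorem. Put

$$b_0=\lfloor n^2b\rfloor/n^2,\qquad k_0=\lceil na\rceil,\qquad T=\lfloor n\min\{t,b_0\}\rfloor,\qquad K_1=nK_0e^{2\omega+1}.$$

We prove the theorem with $K_1$ in place of $K$.

If $b_0=0$ or $k_0>T$, Lemma 10 gives $n\Psi(a,t;b)\le2\omega+1$. The claim then holds because the set on its left is contained in the set on its right.

Otherwise, each $f$ with $\hat L(f)\le a$ and $L(f)\ge b$ lies in some $\mathcal F_{b'}$ with $b'\ge b_0$, at some level $k\le k_0$. For these values, $k\le T\le nb'$, and Lemma 10 gives

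$$n\Psi(k/n,T/n;b')\ge n\Psi(k_0/n,T/n;b_0)\ge n\Psi(a,t;b)-2\omega-1.$$

Sum (6) over the disjoint sets $\mathcal F_{b'}$ and the at most $n$ values of $k$. Since $T\le nt$, this proves the claim with $K_1$.

Finally, $\lambda\le13\log(n/\epsilon)$ and $\omega\le3.5\log n$. With $C=10^4$ we therefore have

$$2n^3e^{\omega+1}K_1\le K.\tag{7}$$

In particular, $K_1\le K$. $\square$

## C Proofs for Generalization and Diversity Results

### C.1 Proof of Theorem 3

Work on the event where Theorem 2 holds with $K_1$, and let $t=\hat L^*+\theta$. Partition $\hat R_{set}(\theta)$ according to $k=\lceil n\hat L(f)\rceil$ and $b=\lfloor n^2\bar L(f)\rfloor/n^2$. There are at most $2n^3$ cells.

For a given cell, put $a=\min\{k/n,t\}$. Its members satisfy $\hat L(f)\le a$ and $L(f)\ge b$, so its $\rho_\theta$-measure is at most $K_1e^{-n\Psi(a,t;b)}$. By Lemma 10, its members also satisfy

$$\Phi(f):=n\Psi\big(\hat L(f),t;\bar L(f)\big)\le n\Psi(a,t;b)+\omega+1.$$

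Summing over the cells and using (7), we get $\mathbb E_{\rho_\theta}e^\Phi\le K$. The Donsker–Varadhan inequality $\mathbb E_Q\Phi\le\mathrm{KL}(Q\|\rho_\theta)+\log\mathbb E_{\rho_\theta}e^\Phi$ completes the proof. $\square$

### C.2 Proofs of Corollaries 4, 5 and 9

**Corollary 4.** The claims are trivial when the Rashomon set is infinite. Otherwise, use the counting measure in Theorem 3 and let $Q$ be the point mass at $f$. Then $\mathrm{KL}(Q\|\rho_\theta)=\log|\hat R_{set}(\theta)|$, which gives (2). Inequality (3) follows from (1) and $L\le\bar L+1/n$. $\square$

**Corollary 5.** Take $\mathcal V=\rho$, $\theta=\theta_2$ and $Q=\rho_{\theta_1}$. The divergence equals $\log(\hat R_{ratio}(\theta_2)/\hat R_{ratio}(\theta_1))$. For $f\in\hat R_{set}(\theta_1)$, monotonicity and (1) give

$$\Psi\big(\hat L(f),\hat L^*+\theta_2;\bar L(f)\big)\ge4(\theta_2-\theta_1)\Big(\bar L(f)-\hat L^*-\frac{\theta_1+\theta_2}2\Big).$$

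Average over $Q$, rearrange, and use $L\le\bar L+1/n$. $\square$

**Corollary 9.** A classifier with clean risk $r$ has risk $q+(1-2q)r\ge q$ under the noisy distribution. Since $q<1/2\le1-1/n$, we have $\bar L(\hat f)\ge q$. Apply (2) to $\hat f$ and use monotonicity in $b$. For $\theta\le q$,

$$\Psi(0,\theta;q)\ge\int_0^\theta\log(q/y)\,dy=\theta\log(eq/\theta).\qquad\square$$

### C.3 Proof of Theorem 6

The losses on $S$ of a model that overfits $S'$ carry information about which points were redrawn. A short list of loss vectors chosen from $S$ alone cannot carry this information. This is a symmetrization argument in the spirit of Steinke and Zakynthinou (2020).

Fix integers $0\le k\le n$ and $4\le x\le G\le n$. Put

$$\eta=e^{-xG/(270n)},\qquad N=\frac{\epsilon^2}{12n^6\eta},$$

and consider only triples $(k,x,G)$ with $N\ge1$. Let $B$ be the set of samples $S$ with both of the following properties.

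1. Some $f$ has $\lfloor X_S(f)\rfloor=k$ and $\lfloor nL(f)-X_S(f)\rfloor=G$.
2. Among the loss vectors $(l(g,z_i))_{i\le n}$ with $X_S(g)\le k+x$, every family with pairwise $\ell_1$ distances greater than $x/8$ has at most $N$ members.

Fix an enumeration of $\mathcal F$. For $S\in B$, let $f_S$ be the first model with property 1. Let $\Xi_S$ be the greedily chosen maximal family in property 2. Every loss vector with $X_S(g)\le k+x$ is within $x/8$ of a member of $\Xi_S$.

Resample at rate $\delta=x/(2G)\le1/2$. By Bernstein's inequality, a sum with total variance at most $\delta n$ deviates by $x/16$ in a given direction with probability at most

$$\exp\Big(-\frac{x^2/256}{xn/G+x/24}\Big)\le\eta.\tag{8}$$

Condition on a value of $S'$ in $B$. Put $f=f_{S'}$ and $U=\sum_i(\xi_i-\delta)\,l(f,z_i)$. Then

$$\begin{aligned}
\mathbb E[X_S(f)\mid S']&=X_{S'}(f)+\delta\big(nL(f)-X_{S'}(f)\big)\le k+\tfrac32+\tfrac x2,\\
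\mathbb E[U\mid S']&=\delta(1-\delta)\big(nL(f)-X_{S'}(f)\big)\ge\tfrac x4.
\end{aligned}$$

Both variables are sums of independent terms, each with variance at most $\delta$ and range of length at most 1. By (8) and $x\ge4$, except with probability $2\eta$, we have $X_S(f)\le k+x$ and $U\ge3x/16$. If in addition $S\in B$, then some $v\in\Xi_S$ satisfies

$$\sum_i(\xi_i-\delta)v_i\ge\frac{3x}{16}-\frac x8=\frac x{16}.$$

But $\xi$ is independent of $S$. Conditioning on $S$ and using (8), this last event has probability at most $N\eta$. Lemma 11 now gives

$$P(S\in B)^2\le(N+2)\eta\le3N\eta=\Big(\frac\epsilon{2n^3}\Big)^2.$$

There are at most $2n^3$ triples, so with probability at least $1-\epsilon$ the sample lies in none of the sets $B$.

Fix such a sample, and let $f,\Delta,\theta$ be as in the theorem. If the claimed number of models is at most 1, then $f$ itself suffices. Otherwise $n\theta\ge n\theta\Delta>5$. Take $k=\lfloor X_S(f)\rfloor$, $x=\lfloor n\theta\rfloor$ and $G=\lfloor n\Delta\rfloor$. Then $4\le x\le G$, $x\ge\frac45n\theta$ and $xG/n\ge n\theta\Delta-2$, so

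$$N\ge\frac{\epsilon^2}{13n^6}e^{n\theta\Delta/270}>1.$$

Property 1 holds, so property 2 must fail. This gives more than $N$ models with total loss at most $k+x\le n(\hat L(f)+\theta)$ and pairwise distances $d_S>x/(8n)\ge\theta/10$. $\square$

## D Proofs for Optimality Results

Let the label $Y$ be uniform on $\{-1,1\}$. A *feature with error rate $r$* equals $-Y$ with probability $r$ and $Y$ otherwise. The flips are independent of $Y$ and of each other. Each feature defines the stump that predicts its value.

### D.1 Proof of Theorem 7

Extend the notation of Appendix B by setting $I(y)=n\,\mathrm{kl}(\min\{y/n,b\}\|b)$ for all $y\ge0$. Then $n\Psi(u,t;b)=I(nu)-I(nt)$. For $X\sim\mathrm{Bin}(n,b)$ and integers $k\ge0$, we use the standard estimates

$$P(X\le k)\le e^{-I(k)},\qquad P(X=k)\ge\frac{e^{-I(k)}}{n+1}\quad\text{if }k\le nb.$$

Let $k_0=\lfloor na\rfloor$, and take $M=\lceil n(n+1)e^{I(k_0)}\rceil$ features with error rate $b$. Their error counts are independent $\mathrm{Bin}(n,b)$ variables. Except with probability $e^{-n}$, one of them equals $k_0$, and then $n\hat L^*\le k_0$.

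Let $N(y)$ be the number of stumps with at most $y$ errors. By Markov's inequality and a union bound over $y=0,\dots,n$, except with probability $1/n$,

$$N(y)\le n(n+1)Me^{-I(y)}\le2n^2(n+1)^2e^{I(k_0)-I(y)}.\tag{9}$$

Since $I$ is nonincreasing, (9) extends to all real $y\ge0$, and $I(k_0)\le I(n\hat L^*)$. Taking $y=n(\hat L^*+\theta)$ proves the theorem. $\square$

On the same event, $N(n\hat L^*)\ge1$, so (9) gives

$$0\le\mathrm{kl}(\hat L^*\|b)-\mathrm{kl}(k_0/n\|b)\le O(\log n/n).$$

The function $\mathrm{kl}(\cdot\|b)$ is continuous and strictly decreasing on $[0,b]$. Hence $\hat L^*\to a$ in probability for this construction.

### D.2 Proof of Theorem 8

**Necessity.** Apply (2) to $\hat f$ with $\epsilon=1/n$, so that $\log K=O(\log^2n)$. Take logarithms, divide by $n$, and use the continuity of $\Psi$. This gives $s(\theta)\ge\Psi(a,a+\theta;b)$.

**Sufficiency.** Start with the stumps of Appendix D.1, which we call group 0. For each integer $j\ge1$ with $\theta_j=jn^{-1/4}<\theta_0$, add a group consisting of $\lceil e^{ns(\theta_j)}\rceil$ identical copies of one new feature with error rate $a+\theta_j$.

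There are at most $n^{1/4}$ added groups. By Hoeffding's inequality, except with probability $2n^{1/4}e^{-\sqrt n/2}$, each has empirical risk within $n^{-1/4}/2$ of $a+\theta_j$, and hence above $a$. With probability tending to one, every minimizer therefore lies in group 0. This gives $L(\hat f)\to b$ and $\hat L(\hat f)\to a$.

Fix $\theta\in(0,\theta_0)$ and $\gamma>0$ with $0<\theta-2\gamma$ and $\theta+\gamma<\theta_0$. With probability tending to one, all of the following hold.

- The set $\hat R_{set}(\theta)$ contains a whole group with $\theta_j\in[\theta-2\gamma,\theta-\gamma]$.
- It contains no member of a group with $\theta_j>\theta+\gamma$.
- By Theorem 7, group 0 contributes at most $e^{n\Psi(a,a+\theta;b)+o(n)}\le e^{ns(\theta)+o(n)}$ members.

Consequently,

$$s(\theta-2\gamma)\le\frac1n\log|\hat R_{set}(\theta)|\le s(\theta+\gamma)+o(1).$$

Since $s$ is continuous and $\gamma$ can be arbitrarily small, the middle term converges to $s(\theta)$ in probability. $\square$
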